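# Differentiable Descriptions of Proportional Error Bounds and a 4n Lower Bound for Hurwitz's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based model predictive control with bilinear Koopman realizations requires a differentiable description of a nonsmooth proportional error bound. Higuchi and Sato give an exact description, affine in $n(N+m)$ uncertain parameters, for $n$ states, $m$ inputs and $N$ observables. This paper asks how far that number can be reduced. If the parameters range over a product of Euclidean balls and $n\ge2$, we show that the minimum is $n*n+m*n$ for every dictionary. Here $m*n$ is the least number of squares of real bilinear forms whose sum is $(x_1^2+\dots+x_m^2)(y_1^2+\dots+y_n^2)$, and determining it is Hurwitz's composition problem. Our main result is that $m*n\ge(4-o(1))\sqrt{mn}$ as $mn\to\infty$. To our knowledge, the best previous bound on $n*n$ over the reals was $(2-o(1))n$, obtained by topological methods. Our proof uses only matrix inequalities. Consequently, every exact description over a product of balls needs at least $(5-o(1))n$ parameters, and at least $(8-o(1))n$ when $m=n$. For $2\le n\le9$, we determine the minimum over all compact parameter sets.

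## I. Introduction

Data-driven bilinear Koopman realizations come with error bounds of the form $c_x\|\Phi(x)\|+c_u\|u\|$, where $\Phi$ is the lifting map [2]. Such a bound vanishes at the target equilibrium. Higuchi and Sato [1] exploit this to obtain exponential stability in tube model predictive control (MPC).

#### Differentiable Uncertainty Descriptions

Tubes based on robust control contraction metrics require a predictor that is differentiable for each value of an uncertain parameter $d$ [1], [3]. The proportional bound is not differentiable at the equilibrium. For this reason, [1, Lemma 2] rewrites the error as $E(x,u)d$, with a Kronecker-product matrix $E$ and $d\in\mathbb R^{n(N+m)}$. The contraction inequality must then hold for every admissible $d$. We ask how many components $d$ must have.

#### Hurwitz's Composition Problem

A *formula of size $[m,n,q]$* is a bilinear map $B:\mathbb R^m\times\mathbb R^n\to\mathbb R^q$ with

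$$\|B(x,y)\|=\|x\|\,\|y\|\qquad\text{for all }x,y. \tag{1}$$

The least possible $q$ is denoted by $m*n$. Hurwitz [4] proved that $n*n=n$ only for $n=1,2,4,8$, and posed the general problem; see [5]. We show that the question above reduces exactly to this problem, and we then prove a new lower bound for it.

#### Related Work

A formula is *nonsingular*: $B(x,y)\neq0$ whenever $x,y\ne0$. Hopf and Stiefel [6] used this property to derive topological lower bounds. Later topological work gives $n*n\ge(2-o(1))n$; see James [7], Lam [8] and the discussion in [9]. Nonsingularity alone cannot give more than $m+n-1$, because multiplication of polynomials is nonsingular.

For formulas with integer coefficients, Hrubeš, Wigderson and Yehudayoff [10] proved the bound $\Omega(n^{6/5})$ by a combinatorial argument. In the other direction, the Hurwitz–Radon construction gives $n*n=O(n^2/\log n)$ [5], and Hrubeš [11] obtained $O(n^{1.62})$ squares with complex coefficients allowed.

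Our starting point is the classical encoding of a formula by an element of a tensor product of two spaces of skew-symmetric matrices; see Toth [12]. We also use the positivity of Choi matrices [13]. The new ingredients are two inequalities for the singular values of that element.

#### Contributions

- For $n\ge2$, the least number of parameters in an exact description over a product of Euclidean balls is $n*n+m*n$ (Theorem 1).
- For real formulas, $m*n\ge(4-o(1))\sqrt{mn}$ as $mn\to\infty$ (Theorem 2). For large sizes, this exceeds $m+n$ whenever $1/13\le m/n\le13$.
- Over arbitrary compact parameter sets, the minimum is of order $n+m$, and we compute it for $2\le n\le9$ (Proposition 1). The general upper bound here follows from known results on low-rank recovery.

Table I compares the lower bounds.

**Table I. Lower bounds on $q$ for formulas of size $[n,n,q]$**

| Source | Coefficients | Method | Bound |
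|---|---|---|---|
| [6] | Real | Topology | $2^{\lceil\log_2n\rceil}$ |
| [7], [8] | Real | Topology | $(2-o(1))n$ |
| [10] | Integer | Combinatorics | $\Omega(n^{6/5})$ |
| This paper | Real | Matrix inequalities | $(4-o(1))n$ |

#### Organization

Section II states the problem and the results that we cite. Section III-A gives the reduction. Sections III-B to III-E prove the lower bound and can be read independently of the control problem. Section IV treats the two systems of [1].

#### Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbb B^k$ is the closed unit ball of $\mathbb R^k$. For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, $\|A\|_F^2=\langle A,A\rangle$ and $[A,A']=AA'-A'A$. The semidefinite order is $\preceq$. We identify $\mathbb R^m\otimes\mathbb R^m$ with the $m\times m$ matrices, so that $V\otimes V$ acts as $Z\mapsto VZV^\top$.

## II. Preliminaries

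### A. Problem Setup

As in [1], the lifting map $\Phi:\mathbb R^n\to\mathbb R^N$ is continuously differentiable, $\Phi(0)=0$, and the first $n$ components of $\Phi(x)$ are $x$. The constraint set $\mathbb Z\subset\mathbb R^n\times\mathbb R^m$ contains a neighborhood of the origin. We assume $n\ge2$, $m\ge1$ and $c_x,c_u>0$, and set

$$r(x,u)=c_x\|\Phi(x)\|+c_u\|u\|.$$

**Definition 1.** A *description with $q$ parameters* consists of a continuously differentiable map $E:\mathbb R^n\times\mathbb R^m\to\mathbb R^{n\times q}$ and a compact set $D\subset\mathbb R^q$ such that

$$E(x,u)D=r(x,u)\,\mathbb B^n\qquad\text{for all }(x,u)\in\mathbb Z. \tag{2}$$

It is *norm-bounded* if $D$ is a Cartesian product of any number of Euclidean unit balls. We write $q_{\rm nb}$ for the least $q$ over norm-bounded descriptions, and $q_{\rm any}$ for the least $q$ over all descriptions.

The description in [1] has

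$$E(x,u)=\big[\,c_x(\Phi(x)^\top\otimes I_n)\quad c_u(u^\top\otimes I_n)\,\big].$$

Its parameter set lies in $\mathbb B^{nN}\times\mathbb B^{nm}$, and enlarging it to this product preserves (2). Hence $q_{\rm any}\le q_{\rm nb}\le n(N+m)$.

**Remark 1.** We count parameters on which the predictor depends affinely. The tube argument of [1, Prop. 1] uses only (2), differentiability, and $sD\subseteq D$ for $s\in[0,1]$. It therefore applies to every description constructed below, provided that the contraction condition [1, Assumption 1] holds for that description. We do not claim that different descriptions admit the same metrics.

### B. Known Results

Let $m\circ n$ be the least $k$ such that $(a+b)^k=0$ in $\mathbb F_2[a,b]/(a^m,b^n)$. Section III-A uses the following facts.

- **(K1)** If $\min\{m,n\}\le9$, then $m*n=m\circ n$ [5, Ch. 12].
- **(K2)** Let $K$ be a field of characteristic zero. Square roots of elements from distinct classes of $K^\times/(K^\times)^2$ are linearly independent over $K$ [14, Ch. VI, §8].
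- **(K3)** There is an absolute constant $C_0$ with the following property. For all $k,n$, some linear map $\mathcal A:\mathbb R^{k\times n}\to\mathbb R^q$ with $q\le C_0(k+n)$ makes every rank-one matrix a minimizer of the nuclear norm among the matrices with the same image [15].

## III. Main Results

### A. Reduction to Composition Formulas

We first linearize a description at the equilibrium. Let $J=\frac{\partial\Phi}{\partial x}(0)$ and $R_0=(J^\top J)^{1/2}$. The matrix $R_0$ is invertible because $\Phi$ contains the state.

**Lemma 1.** Let $(E,D)$ be a description such that $D$ spans $\mathbb R^q$. There are bilinear maps $B_1:\mathbb R^n\times\mathbb R^n\to\mathbb R^q$ and $B_2:\mathbb R^m\times\mathbb R^n\to\mathbb R^q$ such that, for all $x,u,y$,

$$\max_{d\in D}\ d^\top\big(B_1(x,y)+B_2(u,y)\big)=(\|x\|+\|u\|)\,\|y\|. \tag{3}$$

*Proof.* Equation (2) gives $E(0,0)=0$ and $\max_{d\in D}d^\top E(x,u)^\top y=r(x,u)\|y\|$. Replace $(x,u)$ by $(tx,tu)$, divide by $t$, and let $t\downarrow0$. The vector $E(tx,tu)^\top y/t$ tends to a bilinear function of $(x,u)$ and $y$. The right side tends to $(c_x\|R_0x\|+c_u\|u\|)\|y\|$. Taking $c_xR_0x$ and $c_uu$ as new variables gives (3). ∎

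The next lemma removes the dependence on the size of the dictionary.

**Lemma 2.** There is a continuously differentiable map $\psi:\mathbb R^n\to\mathbb R^n$ with $\|\psi(x)\|=\|\Phi(x)\|$ for all $x$.

*Proof.* Set $\psi(0)=0$. For $x\neq0$, set $\psi(x)=\eta(x)R_0x$ with $\eta(x)=\|\Phi(x)\|/\|R_0x\|$. This map is continuously differentiable away from the origin.

As $x\to0$, we have $\Phi(x)=Jx+o(\|x\|)$ and $\partial\Phi/\partial x\to J$. Since $\|Jx\|=\|R_0x\|$, it follows that $\eta(x)\to1$ and $\nabla\|\Phi(x)\|-\nabla\|R_0x\|\to0$. Thus $\nabla\eta(x)=o(1/\|x\|)$. Therefore $\psi(x)=R_0x+o(\|x\|)$ and $\partial\psi/\partial x\to R_0$. ∎

**Theorem 1.** In the setting of Section II-A, $q_{\rm nb}=n*n+m*n$.

*Proof.* For a formula $B$ of size $[k,n,q]$, define the matrix $L(z)$ by $L(z)y=B(z,y)$. Then $L(z)^\top L(z)=\|z\|^2I$, so $L(z)^\top\mathbb B^q=\|z\|\mathbb B^n$. Let $L_1,L_2$ come from optimal formulas with $k=n$ and $k=m$. Then

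$$E(x,u)=\big[\,c_xL_1(\psi(x))^\top\quad c_uL_2(u)^\top\,\big],\qquad D=\mathbb B^{n*n}\times\mathbb B^{m*n} \tag{4}$$

is a norm-bounded description.

Conversely, let $D=\prod_j\mathbb B^{q_j}$. Let $p_j(x,u,y)$ be the squared norm of the $j$-th block of $B_1(x,y)+B_2(u,y)$. This polynomial is quadratic in $(x,u)$ and quadratic in $y$. Equation (3) becomes

$$\sum_j\sqrt{p_j}=\sqrt{\|x\|^2\|y\|^2}+\sqrt{\|u\|^2\|y\|^2}.$$

Discard the zero polynomials, and restrict to an open ball on which all radicands are positive. The square roots then belong to the field of meromorphic functions on that ball, which extends $K=\mathbb R(x,u,y)$.

Since $n\ge2$, the polynomials $\|x\|^2$ and $\|y\|^2$ are irreducible. Hence the two radicands on the right lie in different square classes. By (K2), each of these two classes contains some $p_j$.

In the first class, $\|x\|^2\|y\|^2$ divides $p_j$. Comparing degrees shows that $p_j$ is a positive multiple of $\|x\|^2\|y\|^2$, so $q_j\ge n*n$.

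In the second class, the same argument gives $q_j\ge m*n$ if $m\ge2$. If $m=1$, then $p_j=\ell(x,u)^2\|y\|^2$ for a nonzero linear form $\ell$, and $q_j\ge n=1*n$. The two blocks are different, so their dimensions add. ∎

For general parameter sets we have the following result.

**Proposition 1.** In the setting of Section II-A,

$$n\circ n+m\circ n\le q_{\rm any}\le C_0(3n+m).$$

If $n\le9$, then $q_{\rm any}=q_{\rm nb}=n\circ n+m\circ n$.

*Proof.* For the upper bound, take $\mathcal A$ from (K3) and give its range the quotient of the nuclear norm. Then $\mathcal A(zy^\top)$ has norm $\|z\|\|y\|$. Use $L(z)y=\mathcal A(zy^\top)$ in (4), and replace each Euclidean ball by the corresponding dual unit ball.

For the lower bound, we may assume that $D$ spans $\mathbb R^q$. Define the norm $|v|_D=\max_{d\in D}|d^\top v|$. By (3),

$$|B_1(x,y)+B_2(u,y)|_D=(\|x\|+\|u\|)\|y\|.$$

Let $x,y,u,y'$ be unit vectors. We claim that $B_1(x,y)$ and $B_2(u,y')$ are linearly independent. Both have $|\cdot|_D$-norm one, so otherwise we may change the sign of $u$ to make them equal. Then

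$$2=|B_1(x,y)\pm B_2(u,y)|_D=|B_2(u,y'\pm y)|_D=\|y'\pm y\|$$

for both signs, which contradicts the parallelogram law.

We now adapt the Hopf–Stiefel argument. Over $\mathbb{RP}^{n-1}\times\mathbb{RP}^{n-1}\times\mathbb{RP}^{m-1}\times\mathbb{RP}^{n-1}$, the two vectors span independent line subbundles of the trivial bundle of rank $q$. Their first Stiefel–Whitney classes $\omega_1,\omega_2$ are the sums of the generators of the first two and of the last two factors, respectively.

A complementary bundle has rank $q-2$ and total class $\sum_{i,j\ge0}\omega_1^i\omega_2^j$. With $k_1=n\circ n$ and $k_2=m\circ n$, its component of degree $k_1+k_2-2$ is $\omega_1^{k_1-1}\omega_2^{k_2-1}\ne0$. Thus $q\ge k_1+k_2$.

The last assertion follows from Theorem 1 and (K1). ∎

### B. The Gram Matrix of a Formula

In Sections III-B to III-D, $m$ and $n$ are arbitrary positive integers and $\nu=\sqrt{mn}$. We fix a formula $B$ of size $[m,n,q]$ with $q\le4\nu$. Since $q\ge\max\{m,n\}$,

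$$\nu/4\le m,n\le4\nu. \tag{5}$$

Define the symmetric matrix $G$ on $\mathbb R^m\otimes\mathbb R^n$ by

$$(x\otimes y)^\top G\,(x'\otimes y')=\tfrac1\nu\,B(x,y)^\top B(x',y').$$

**Lemma 3.** We have $0\preceq G\preceq I$, $\operatorname{tr}G=\nu$ and $\operatorname{rank}G\le q$. There are at most $\nu^2$ numbers $\sigma_\alpha\in(0,1]$, and orthonormal families of skew-symmetric matrices $V_\alpha\in\mathbb R^{m\times m}$ and $U_\alpha\in\mathbb R^{n\times n}$, such that

$$G=\tfrac1\nu I+T,\qquad T=\sum_\alpha\sigma_\alpha V_\alpha\otimes U_\alpha . \tag{6}$$

Moreover, $\sum_\alpha\sigma_\alpha^2=\operatorname{tr}G^2-1\le\nu$. For every $s\ge2$,

$$P_s:=\sum_\alpha\sigma_\alpha^sV_\alpha^\top V_\alpha\preceq5I,\qquad Q_s:=\sum_\alpha\sigma_\alpha^sU_\alpha^\top U_\alpha\preceq5I. \tag{7}$$

*Proof.* Positivity, the trace and the rank bound follow from the definition and (1). Write $z\in\mathbb R^m\otimes\mathbb R^n$ in singular value form, $z=\sum_it_i\,x_i\otimes y_i$. Then

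$$z^\top Gz\le\tfrac1\nu\Big(\sum_i|t_i|\Big)^2\le\tfrac{\min\{m,n\}}{\nu}\|z\|^2\le\|z\|^2 .$$

Polarizing (1) gives

$$B(x,y)^\top B(x',y')+B(x,y')^\top B(x',y)=2(x^\top x')(y^\top y').$$

So the entries of $T=G-I/\nu$ change sign when their two $\mathbb R^n$-indices are exchanged. By symmetry of $T$, the same holds for the two $\mathbb R^m$-indices. Thus $T$ lies in the tensor product of the two spaces of skew-symmetric matrices. Its singular value decomposition in that product is (6), and it has at most $\min\{m,n\}^2\le\nu^2$ terms.

It follows that $\sum_\alpha\sigma_\alpha^2=\operatorname{tr}T^2=\operatorname{tr}G^2-1\le\nu$. It also follows that, for arbitrary matrices $V$ and $U$,

$$\operatorname{tr}\big(G(V\otimes U)\big)=\tfrac1\nu\operatorname{tr}V\operatorname{tr}U+\sum_\alpha\sigma_\alpha\langle V_\alpha,V\rangle\langle U_\alpha,U\rangle. \tag{8}$$

The Cauchy–Schwarz inequality for the form $\operatorname{tr}(GZ^\top Z')$, together with (8), gives

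$$\sigma_\alpha^2=\operatorname{tr}\big(G(V_\alpha\otimes U_\alpha)\big)^2\le\operatorname{tr}\big(G(V_\alpha V_\alpha^\top\otimes I)\big)\operatorname{tr}\big(G(I\otimes U_\alpha^\top U_\alpha)\big)=\frac n\nu\cdot\frac m\nu=1.$$

Finally, $T^2\preceq G+I/\nu^2$. Hence, for a unit vector $x$,

$$x^\top P_2x=\operatorname{tr}\big(T^2(xx^\top\otimes I)\big)\le\frac n\nu+\frac1m\le5.$$

Since $P_s\preceq P_2$ for $s\ge2$, and the argument for $Q_s$ is the same, (7) follows. ∎

The positivity of $G$ passes to a family of operators built from the $V_\alpha$ alone.

**Lemma 4.** For every integer $k\ge1$,

$$\mathcal K_k:=\sum_\alpha\sigma_\alpha^{2k}V_\alpha\otimes V_\alpha\succeq-\tfrac1mI.$$

The same holds with $U_\alpha$ and $n$ in place of $V_\alpha$ and $m$.

*Proof.* Write the components of $B$ as $x^\top A_ly$, and define $\mathcal R(Z)=\frac1\nu\sum_lA_l^\top ZA_l$. By (6),

$$\mathcal R(Z)=\tfrac1\nu(\operatorname{tr}Z)I_n+\sum_\alpha\sigma_\alpha\langle V_\alpha,Z\rangle U_\alpha .$$

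With $\mathcal R^*$ the adjoint, we obtain

$$(\mathcal R^*\mathcal R)^k(Z)=\tfrac1m(\operatorname{tr}Z)I_m+\sum_\alpha\sigma_\alpha^{2k}\langle V_\alpha,Z\rangle V_\alpha .$$

Both $\mathcal R$ and $\mathcal R^*$ have the form $Z\mapsto\sum_iC_iZC_i^\top$, and this form is preserved under composition. For any map $\mathcal C$ of this form, the Choi matrix $\sum_{a,b}E_{ab}\otimes\mathcal C(E_{ab})$, where $E_{ab}$ are the matrix units, is a sum of positive semidefinite matrices of rank at most one. The Choi matrix of $(\mathcal R^*\mathcal R)^k$ is $I/m+\mathcal K_k$. Using $\mathcal R\mathcal R^*$ instead proves the second assertion. ∎

### C. A Commutator Inequality

By (8), the matrix $G$ correlates only the skew-symmetric parts of traceless matrices. The correlation between $V_\alpha V_\beta$ and $U_\alpha U_\beta$ for $\alpha\ne\beta$ must therefore be carried by commutators. Lemma 4 shows that these hold, on average, at most about half of the squared norm of the products. The next proposition makes this precise.

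Let

$$F_s=\|P_s\|_F\|Q_s\|_F,\qquad\kappa(\theta)=\#\{\alpha:\sigma_\alpha>\theta\}.$$

**Proposition 2.** For every integer $k\ge1$ and every $\theta>0$,

$$F_{2k+1}\le\frac\theta2\big(\|P_{2k}\|_F+2\big)\big(\|Q_{2k}\|_F+2\big)+5\kappa(\theta)+1. \tag{9}$$

*Proof.* Put $w_\alpha=\sigma_\alpha^{2k}$ and $H=\sum_\alpha w_\alpha V_\alpha\otimes U_\alpha$, which is symmetric. We estimate $\operatorname{tr}(GH^2)$ from both sides.

First, let $P=P_{2k+1}$. Equation (8) gives

$$\operatorname{tr}\big(GH(P\otimes I)\big)=\sum_\alpha w_\alpha\sigma_\alpha\langle V_\alpha,V_\alpha P\rangle=\|P\|_F^2,\qquad\operatorname{tr}\big(G(P^2\otimes I)\big)=\frac n\nu\|P\|_F^2 .$$

By Cauchy–Schwarz, $\operatorname{tr}(GH^2)\ge\frac\nu n\|P_{2k+1}\|_F^2$. In the same way, $\operatorname{tr}(GH^2)\ge\frac\nu m\|Q_{2k+1}\|_F^2$. Taking the geometric mean yields

$$\operatorname{tr}(GH^2)\ge F_{2k+1}. \tag{10}$$

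Next, the skew-symmetric part of $V_\alpha V_\beta$ is $\frac12[V_\alpha,V_\beta]$. Hence (8) gives

$$\operatorname{tr}(GH^2)=\frac1\nu\sum_\alpha w_\alpha^2+\frac14\sum_{\alpha,\beta,\gamma}w_\alpha w_\beta\sigma_\gamma\,\langle V_\gamma,[V_\alpha,V_\beta]\rangle\,\langle U_\gamma,[U_\alpha,U_\beta]\rangle. \tag{11}$$

The first term is at most $1$. We split the second according to the size of $\sigma_\gamma$.

Skew-symmetry gives

$$\|[V_\alpha,V_\beta]\|_F^2=2\operatorname{tr}(V_\alpha^2V_\beta^2)-2\operatorname{tr}(V_\alpha V_\beta V_\alpha V_\beta).$$

By Lemma 4, $\sum_\alpha w_\alpha\operatorname{tr}(V_\alpha V_\beta V_\alpha V_\beta)=\langle V_\beta,\mathcal K_kV_\beta\rangle\ge-1/m$. Since $\sum_\beta w_\beta\le\nu\le4m$,

$$\sum_{\alpha,\beta}w_\alpha w_\beta\|[V_\alpha,V_\beta]\|_F^2\le2\|P_{2k}\|_F^2+8.$$

The analogous bound holds for the $U_\alpha$. By the Cauchy–Schwarz and Bessel inequalities, the terms of (11) with $\sigma_\gamma\le\theta$ contribute at most

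$$\frac\theta4\sqrt{2\|P_{2k}\|_F^2+8}\,\sqrt{2\|Q_{2k}\|_F^2+8}\le\frac\theta2\big(\|P_{2k}\|_F+2\big)\big(\|Q_{2k}\|_F+2\big).$$

For a fixed $\gamma$, Bessel's inequality, $w_\beta\le1$ and (7) give

$$\sum_{\alpha,\beta}w_\alpha w_\beta\langle V_\gamma,[V_\alpha,V_\beta]\rangle^2=4\sum_{\alpha,\beta}w_\alpha w_\beta\langle V_\alpha^\top V_\gamma,V_\beta\rangle^2\le4\operatorname{tr}(V_\gamma^\top P_{2k}V_\gamma)\le20.$$

Again the same holds for the $U_\alpha$. Each $\gamma$ with $\sigma_\gamma>\theta$ therefore contributes at most $5$ to (11). Combining these estimates with (10) proves (9). ∎

### D. A Fourth-Moment Inequality

The next proposition works in the opposite direction. It shows that large eigenvalues of $G$ force large values of $\sigma_\alpha$.

**Proposition 3.** Let $p(t)=t^2+\frac18\big(\frac32-t\big)^2$. Then

$$\frac32\big(\operatorname{tr}G^3-3-6\sqrt\nu\big)\le\sum_\alpha\sigma_\alpha^2\,p(\sigma_\alpha). \tag{12}$$

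*Proof.* Put $\mathcal K=\mathcal K_1$ and

$$e_\beta=\langle V_\beta,\mathcal KV_\beta\rangle=\sum_\alpha\sigma_\alpha^2\operatorname{tr}(V_\alpha V_\beta V_\alpha V_\beta).$$

Define $e'_\beta$ in the same way from the $U_\alpha$, and let $\bar e_\beta=(e_\beta+e_\beta')/2$.

The operator $\mathcal K$ is symmetric and commutes with the transposition map $\tau:Z\mapsto Z^\top$. Using $\operatorname{tr}((A\otimes A')\tau)=\operatorname{tr}(AA')$, we find

$$\operatorname{tr}\mathcal K^2=\sum_\beta\sigma_\beta^4,\qquad\operatorname{tr}(\mathcal K^2\tau)=\sum_\beta\sigma_\beta^2e_\beta .$$

Their difference is twice the squared Frobenius norm of the restriction of $\mathcal K$ to the skew-symmetric matrices. The $V_\beta$ are orthonormal in that subspace, so the difference is at least $2\sum_\beta e_\beta^2$. Averaging with the corresponding inequality for $e'_\beta$ and using convexity, we obtain

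$$\sum_\beta\big(2\bar e_\beta^2+\sigma_\beta^2\bar e_\beta\big)\le\sum_\beta\sigma_\beta^4 . \tag{13}$$

We now bound $\bar e_\beta$ from below. Let

$$Z=V_\beta\otimes I,\qquad Z'=I\otimes U_\beta,\qquad h_\beta=\operatorname{tr}\big(T^2(V_\beta\otimes U_\beta)\big).$$

The trace of a product of three skew-symmetric matrices changes sign when two factors are exchanged. Hence

$$\operatorname{tr}(TZTZ')=\sum_{\alpha,\gamma}\sigma_\alpha\sigma_\gamma\operatorname{tr}(V_\alpha V_\beta V_\gamma)\operatorname{tr}(U_\alpha U_\gamma U_\beta)=-h_\beta .$$

Substituting $G=T+I/\nu$ now gives

$$\operatorname{tr}(GZGZ^\top)=e_\beta+\tfrac1m,\qquad\operatorname{tr}(GZ'GZ'^\top)=e'_\beta+\tfrac1n,\qquad\operatorname{tr}(GZGZ'^\top)=h_\beta-\tfrac{2\sigma_\beta}\nu .$$

These are the inner products of $G^{1/2}ZG^{1/2}$ and $G^{1/2}Z'G^{1/2}$. The third is thus at most the mean of the first two. With (5) and $\sigma_\beta\le1$, this yields $\bar e_\beta\ge h_\beta-6/\nu$.

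Since there are at most $\nu^2$ indices and $\sum_\beta\sigma_\beta^2\le\nu$, we have $\sum_\beta\sigma_\beta\le\nu^{3/2}$. Moreover,

$$\sum_\beta\sigma_\beta h_\beta=\operatorname{tr}T^3=\operatorname{tr}G^3-\tfrac3\nu\operatorname{tr}G^2+\tfrac2\nu\ge\operatorname{tr}G^3-3.$$

Therefore

$$\sum_\beta\sigma_\beta\bar e_\beta\ge\operatorname{tr}G^3-3-6\sqrt\nu. \tag{14}$$

Finally, completing the square shows that, for all real $\sigma$ and $e$,

$$\tfrac32\sigma e\le2e^2+\sigma^2e+\tfrac18\sigma^2\big(\tfrac32-\sigma\big)^2 .$$

Sum this with $(\sigma,e)=(\sigma_\beta,\bar e_\beta)$, and apply (13) and (14). ∎

### E. The Lower Bound

We combine the two propositions in the limit of large dimensions.

**Theorem 2.** For every $\varepsilon>0$ there is $\nu_0$ such that

$$m*n\ge(4-\varepsilon)\sqrt{mn}\qquad\text{whenever }\sqrt{mn}\ge\nu_0 .$$

In particular, $n*n\ge(4-o(1))n$.

*Proof.* Suppose not. Then there are a constant $C<4$ and a sequence of formulas with $\nu\to\infty$ and $q\le C\nu$. To each formula attach the measure

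$$\mu_\nu=\frac1\nu\sum_\alpha\sigma_\alpha^2\,\delta_{\sigma_\alpha}$$

on $[0,1]$. It has mass at most one, and $F_s/\nu\le25$ by (7). After passing to a subsequence, $\mu_\nu$ converges weakly to a measure $\mu$, and $F_s/\nu$ converges to a number $f_s$ for every integer $s\ge2$.

Let $a$ be the mass of $\mu$. The rank bound gives $\operatorname{tr}G^2\ge(\operatorname{tr}G)^2/q\ge\nu/C$, so

$$a=\lim\frac{\operatorname{tr}G^2}\nu\ge\frac1C>\frac14 . \tag{15}$$

Let $\bar\sigma$ be the largest point of the support of $\mu$.

First, we show that $\bar\sigma\le1/2$. We may assume $\bar\sigma>0$. For $\theta>\bar\sigma$,

$$\kappa(\theta)/\nu\le\theta^{-2}\mu_\nu([\theta,\infty))\to0.$$

Also, $\|P_s\|_F$ and $\|Q_s\|_F$ are $O(\sqrt\nu)$. Divide (9) by $\nu$, pass to the limit, and then let $\theta\downarrow\bar\sigma$. This gives

$$f_{2k+1}\le\frac{\bar\sigma}2f_{2k}\qquad(k\ge1). \tag{16}$$

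On the other hand, $F_s\ge\operatorname{tr}P_s\operatorname{tr}Q_s/\nu=\big(\sum_\alpha\sigma_\alpha^s\big)^2/\nu$. Hence

$$f_s\ge\Big(\int t^{s-2}\,d\mu(t)\Big)^2>0,\qquad\text{and so}\qquad\liminf_{s\to\infty}f_s^{1/s}\ge\bar\sigma^2 . \tag{17}$$

The expression

$$\|P_s\|_F^2=\sum_{\alpha,\beta}(\sigma_\alpha\sigma_\beta)^s\,\|V_\alpha V_\beta^\top\|_F^2$$

is log-convex in $s$, and so is $\|Q_s\|_F^2$. Thus the sequence $f_s$ is log-convex, and the ratios $f_{s+1}/f_s$ are nondecreasing. By (16), all of them are at most $\bar\sigma/2$. Comparison with (17) gives $\bar\sigma^2\le\bar\sigma/2$, as required.

Next, we apply Proposition 3. The function $p$ is convex, with $p(0)=9/32$ and $p(1/2)=3/8$. Therefore $p\le3/8$ on the support of $\mu$. By Cauchy–Schwarz, $\operatorname{tr}G^3\ge(\operatorname{tr}G^2)^2/\nu$. Dividing (12) by $\nu$ and passing to the limit gives

$$\frac32a^2\le\int p\,d\mu\le\frac38a .$$

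Hence $a\le1/4$, which contradicts (15). ∎

**Remark 2.** The proof gives no explicit value of $\nu_0$, so it does not improve the known bounds at any specified size. It relies on $G\succeq0$ and does not apply to formulas with complex coefficients.

Theorems 1 and 2 limit how far the description of [1] can be compressed.

**Corollary 1.** For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$, all $m\ge1$ and every lifting map as in Section II-A,

$$q_{\rm nb}\ge(4-\varepsilon)n+\max\big\{n,\ (4-\varepsilon)\sqrt{mn}\big\}.$$

*Proof.* Apply Theorem 2 to both terms in Theorem 1, and use $m*n\ge n$. ∎

## IV. Examples

We give optimal descriptions for the two systems in [1]. Below, $\operatorname{sinc}t=(\sin t)/t$, with $\operatorname{sinc}0=1$.

### A. Inverted Pendulum

Here $n=2$, $m=1$ and $\Phi(x)=(x_1,x_2,\sin x_1)$. The Kronecker description has $8$ parameters. The smooth map

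$$\psi(x)=\Big(x_1\sqrt{1+\operatorname{sinc}^2x_1},\ x_2\Big)$$

has the same norm as $\Phi$. Complex multiplication gives the description

$$E(x,u)=\begin{bmatrix}c_x\psi_1(x)&-c_x\psi_2(x)&c_uu&0\\ c_x\psi_2(x)&c_x\psi_1(x)&0&c_uu\end{bmatrix},\qquad D=\mathbb B^2\times\mathbb B^2 .$$

It has $4=2\circ2+1\circ2$ parameters. By Proposition 1, no description has fewer.

### B. Omni-directional Robot

Here $n=m=3$ and $\Phi(x)=(x_1,x_2,x_3,\sin x_3,\cos x_3-1)$. The Kronecker description has $24$ parameters. Take

$$\psi(x)=\Big(x_1,\ x_2,\ x_3\sqrt{1+\operatorname{sinc}^2(x_3/2)}\Big).$$

The map $B(z,y)=(z^\top y,\ z\times y)$ is a formula of size $[3,3,4]$. It gives

$$E(x,u)d=c_x\big(s_1\psi(x)+v_1\times\psi(x)\big)+c_u\big(s_2u+v_2\times u\big),$$

where $d=(s_1,v_1,s_2,v_2)$ and $(s_i,v_i)\in\mathbb B^4\subset\mathbb R\times\mathbb R^3$. This description has $8=3\circ3+3\circ3$ parameters, which is again optimal by Proposition 1.

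## V. Conclusion

For $n\ge2$, an exact differentiable description of a proportional error bound over a product of Euclidean balls needs exactly $n*n+m*n$ affine parameters, whatever the dictionary. We proved that $m*n\ge(4-o(1))\sqrt{mn}$ over the reals. On the diagonal, this is twice the most that any argument based only on nonsingularity can give.

We do not expect the constant $4$ to be optimal, and we have not determined whether $n*n$ is superlinear. By Proposition 1, a superlinear bound would show that parameter sets other than products of balls can save an unbounded factor.
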